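# A square-root approach to the spectral analysis of the stable spline kernel

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short proof of the main result of De Nicolao and Pillonetto on the continuous-time, second-order stable spline kernel. For every decay rate $\beta>0$, the result provides the spectrum of the kernel, a spectral description of its reproducing kernel Hilbert space, the density of that space in the continuous functions on each compact set, and the almost sure BIBO stability of measurable Gaussian processes with this covariance. The proof writes the cubic spline kernel as the operator square of the symmetric kernel $(x+y-1)_+$, whose eigenvalues are found by matching the phases of two sinusoids. It needs no fourth-order boundary value problem, no characteristic determinant and no form of Mercer's theorem.

**Index Terms—** linear system identification; stable spline kernel; reproducing kernel Hilbert spaces; Gaussian processes; eigenfunction expansions

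## I. INTRODUCTION

We study the Gaussian prior introduced in [1], and developed in [2], for the impulse response of a stable linear system. Its covariance $K$, the stable spline kernel, comes from the cubic spline kernel $W$ through an exponential change of time. The main result of [1], stated there as Propositions 5–9 and formula (18), diagonalizes $K$ and describes its reproducing kernel Hilbert space (RKHS). It also shows that the prior generates stable systems and that the RKHS is dense in the continuous functions on compact sets.

In [1], the spectrum of $W$ is taken from [3], the RKHS is described through a Mercer theorem for noncompact domains [4], and density is deduced from a result on Green's functions [5]. Some of these steps now have short treatments. Expansions and norms can be transported by the change of time [6], [7], and stability can be read from the diagonal of the kernel [8].

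The diagonalization of $W$ remains the substantial step. The shortest route known to us has three stages. First, the eigenvalue problem is converted into the fourth-order equation of a clamped-free beam, whose four boundary conditions lead to a determinant [9], [10]. Next, the zeros of the determinant are located. Finally, Mercer's theorem supplies the expansion and the spectral form of the RKHS.

Here we diagonalize a symmetric square root of $W$ instead. Its eigenfunctions solve a second-order equation, and the eigenvalue condition comes out as a monotone scalar equation. The square root also reduces the kernel expansion to Parseval's identity, and its range is the RKHS.

The ingredients have precedents. Factoring $W$ through the nonsymmetric kernel $(x-y)_+$, and obtaining its RKHS in this way, is classical [11]. The closest antecedent of our symmetrization is the work of Kal'menov and coauthors on elliptic Cauchy problems [12]. They compose the solution operator of a second-order initial value problem with a reflection to make it self-adjoint, and then solve the resulting equation with reflected argument. An equivalent of the phase equation (8) goes back to Rayleigh [13], and beam modes are written with decaying exponentials in, e.g., [14]. Our contribution is the short derivation of the whole result from these devices. The eigenpairs themselves are classical.

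Section II fixes the notation and lists the facts that we assume. Section III constructs and diagonalizes the square root. Section IV states and proves the theorem. Section V contains a numerical example, and Section VI summarizes what has been simplified.

## II. PRELIMINARIES

All functions are real valued. Let $S=[0,1]$ and $X=[0,\infty)$, and fix $\beta>0$. The symmetric kernels $W$ on $S\times S$ and $K$ on $X\times X$ are defined by

$$W(x,y)=\frac{x^2}{2}\Big(y-\frac x3\Big)\quad (x\le y),\qquad K(s,t)=W(e^{-\beta s},e^{-\beta t}).\tag{1}$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(S)$. Let $L^2_\nu(X)$ be the $L^2$ space of the measure $d\nu(t)=\beta e^{-\beta t}dt$, and put

$$\Upsilon_K[h](s)=\int_X K(s,t)h(t)\,d\nu(t).\tag{2}$$

We use the reflection and the change of time

$$(Rf)(x)=f(1-x),\qquad (\Psi f)(t)=f(e^{-\beta t}).\tag{3}$$

The map $R$ is a unitary involution of $L^2(S)$ which commutes with second derivatives. The substitution $x=e^{-\beta t}$ shows that $\Psi$ is unitary from $L^2(S)$ onto $L^2_\nu(X)$.

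Beyond calculus, Parseval's identity and the Fubini–Tonelli theorem, the proof uses three textbook facts.

- *Spectral theorem.* An integral operator on $L^2(S)$ with a continuous symmetric kernel is compact and self-adjoint, and $L^2(S)$ has an orthonormal basis of its eigenfunctions.
- *Uniqueness of the RKHS* [15]. At most one Hilbert space of functions on $X$ contains every $K(\cdot,t)$ and has the property that the inner product of $h$ with $K(\cdot,t)$ is $h(t)$. It is denoted by $\mathcal H_K$. The same holds for $W$ and $\mathcal H_W$.
- *Weierstrass' theorem.* A continuous function on a compact subset of $\mathbb R$ is a uniform limit of polynomials.

## III. A SYMMETRIC SQUARE ROOT OF THE SPLINE KERNEL

### A. The factorization

Let $a_x(y)=(x+y-1)_+$, where $z_+=\max(z,0)$. This kernel is continuous and symmetric on $S\times S$. Its integral operator is

$$(Af)(x)=\langle a_x,f\rangle=\int_0^x(x-z)f(1-z)\,dz.\tag{4}$$

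Thus $A$ reflects $f$ and integrates it twice. The function $Af$ has an absolutely continuous derivative, and it is determined by

$$(Af)''=Rf\ \text{ a.e.},\qquad (Af)(0)=(Af)'(0)=0.\tag{5}$$

In particular, $A$ is injective. For $x\le y$ we have $\langle a_x,a_y\rangle=\int_0^x(x-z)(y-z)\,dz=x^2y/2-x^3/6$. Hence

$$W(x,y)=\langle a_x,a_y\rangle=(Aa_y)(x),\qquad x,y\in S,\tag{6}$$

and $W$ is the kernel of $A^2$.

### B. The frequencies

In [1], the $j$-th frequency is defined as the solution closest to $(j-\frac12)\pi$ of

$$\cos\alpha+1/\cosh\alpha=0.\tag{7}$$

We shall meet the same numbers in another form. Put $\varepsilon_j=(-1)^{j-1}$ and $\delta(\alpha)=2\arctan e^{-\alpha}$. For $\alpha>0$,

$$0<\delta(\alpha)<\pi/2,\qquad \sin\delta(\alpha)=-\delta'(\alpha)=1/\cosh\alpha<1.$$

**Proposition 1:** For an integer $j$, the equation

$$\alpha-\varepsilon_j\,\delta(\alpha)=\big(j-\tfrac12\big)\pi\tag{8}$$

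has no positive solution if $j\le0$, and exactly one, denoted by $\alpha_j$, if $j\ge1$. Moreover, $(j-1)\pi<\alpha_j<j\pi$, and $\alpha_j$ is the solution of (7) closest to $(j-\frac12)\pi$.

*Proof:* Since $0<\delta<\pi/2$, a positive solution lies in $((j-1)\pi,j\pi)$, which forces $j\ge1$. In that case the left side of (8) increases strictly on $(0,\infty)$, from $-\varepsilon_j\pi/2<(j-\frac12)\pi$ to $\infty$. This gives existence and uniqueness.

For $\alpha>0$, equation (7) reads $\cos\alpha=\cos(\pi/2+\delta(\alpha))$. This means that $\alpha\equiv\pm(\pi/2+\delta(\alpha))$ modulo $2\pi$, which is (8) for some $j$. So $\alpha_j$ is the only solution of (7) in $((j-1)\pi,j\pi)$, an interval centered at $(j-\frac12)\pi$. ∎

### C. The eigenfunctions

**Definition 2:** For $j\ge1$, let $\lambda_j=\alpha_j^{-4}$, $q_j=\varepsilon_je^{-\alpha_j}$ and

$$\phi_j(x)=-\cos\alpha_jx+\frac{(1-q_j)\sin\alpha_jx+\varepsilon_je^{-\alpha_j(1-x)}+e^{-\alpha_jx}}{1+q_j},\qquad \rho_j=\Psi\phi_j.\tag{9}$$

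Up to the choice of sign, these are the functions of [1, Definition 4], with the four coefficients written out.

**Proposition 3:** The functions $\phi_j$ form an orthonormal basis of $L^2(S)$, and

$$A\phi_j=\varepsilon_j\sqrt{\lambda_j}\,\phi_j,\qquad \max_S|\phi_j|\le5.\tag{10}$$

*Proof:* As $A$ is self-adjoint and injective, every eigenvalue has the form $\varepsilon/\alpha^2$, with $\varepsilon=\pm1$ and $\alpha>0$. An eigenfunction $\phi=\varepsilon\alpha^2A\phi$ is continuous, and hence $C^2$ by (4). By (5), the eigenvalue equation is equivalent to

$$\phi''=\varepsilon\alpha^2R\phi,\qquad\phi(0)=\phi'(0)=0.$$

Split $\phi$ uniquely as $u+v$, with $Ru=\varepsilon u$ and $Rv=-\varepsilon v$. The equation splits accordingly:

$$u''=\alpha^2u,\qquad v''=-\alpha^2v,\qquad v(0)=-u(0),\quad v'(0)=-u'(0).$$

The first equation and $Ru=\varepsilon u$ determine $u$ up to a scalar, and the initial conditions then determine $v$. With $q=\varepsilon e^{-\alpha}$ we obtain, up to a common factor,

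$$\begin{aligned}u(x)&=e^{-\alpha x}+\varepsilon e^{-\alpha(1-x)},\\ v(x)&=(1-q)\sin\alpha x-(1+q)\cos\alpha x=r\sin(\alpha x-\theta),\end{aligned}\tag{11}$$

where $r=\sqrt{2(1+q^2)}$ and $\theta=\pi/4+\arctan q$.

The only requirement left is $Rv=-\varepsilon v$, that is,

$$\sin(\alpha-\theta-\alpha x)=\varepsilon\sin(\theta-\alpha x),\qquad x\in S.$$

It holds if and only if, for some integer $j$,

$$\alpha-2\theta=(j-1)\pi\quad\text{and}\quad\varepsilon=\varepsilon_j.\tag{12}$$

Since $2\theta=\pi/2+\varepsilon\delta(\alpha)$, this is equation (8). Therefore the eigenvalues of $A$ are exactly the numbers $\varepsilon_j/\alpha_j^2$, $j\ge1$, and each eigenspace is spanned by $u+v=(1+q_j)\phi_j$.

To normalize, note that $u\perp v$, since they have opposite parity under $R$. Integrate the squares in (11), using (12) and $r^2\sin2\theta=2(1-q^2)$:

$$\|u\|^2=2q+\frac{1-q^2}{\alpha},\qquad\|v\|^2=\frac{r^2}{2}\Big(1-\frac{\sin2\theta}{\alpha}\Big)=1+q^2-\frac{1-q^2}{\alpha}.$$

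The sum is $(1+q)^2$, so $\|\phi_j\|=1$. All eigenfunctions have been found, and the spectral theorem shows that the $\phi_j$ are an orthonormal basis.

Finally, $|u|\le2$ and $|v|\le2$ on $S$. Also $1+q_j>1-e^{-\pi}>4/5$, because $q_j<0$ only when $j\ge2$. Hence $|\phi_j|\le5$. ∎

## IV. STABLE SPLINE KERNEL: SPECTRUM, STABILITY AND DENSITY

We can now prove the result of [1]. Parts (i) and (ii) below contain Propositions 6 and 7 of that paper, where uniform convergence is asserted only on compact sets. Parts (iii), (iv) and (v) are its Proposition 8, formula (18) and Proposition 9. The last sentence contains its Proposition 5.

**Theorem 4:** Let $\beta>0$ and let $K$ be given by (1).

(i) The operator $\Upsilon_K$ on $L^2_\nu(X)$ is bounded, compact, positive and of trace class, and every $\Upsilon_K[h]$ is continuous. The $\rho_j$ form an orthonormal basis of $L^2_\nu(X)$, and $\Upsilon_K[\rho_j]=\lambda_j\rho_j$.

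(ii) With absolute and uniform convergence on all of $X\times X$,

$$K(s,t)=\sum_{j\ge1}\lambda_j\rho_j(s)\rho_j(t).$$

(iii) Let $g$ be a jointly measurable zero-mean Gaussian process on $X$ with covariance $K$. Almost surely, $g$ belongs to the Lebesgue space $L^p(X)$ for every $p\in[1,\infty)$. In particular, it is almost surely the impulse response of a BIBO-stable system.

(iv) The RKHS and its norm are

$$\mathcal H_K=\Big\{h=\sum_{j\ge1}c_j\rho_j\ :\ \|h\|_{\mathcal H_K}^2=\sum_{j\ge1}\frac{c_j^2}{\lambda_j}<\infty\Big\},$$

where the series for $h$ converges uniformly and in $L^2_\nu(X)$.

(v) If $X_1\subset X$ is compact, $h$ is continuous on $X_1$ and $\eta>0$, then some $\tilde h\in\mathcal H_K$ satisfies $\sup_{X_1}|\tilde h-h|<\eta$.

Parts (i), (ii) and (iv) also hold with $W,S,dx,\phi_j$ in place of $K,X,d\nu,\rho_j$, and $\Psi$ maps $\mathcal H_W$ isometrically onto $\mathcal H_K$.

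*Proof:* (i) By (6) and the substitution $y=e^{-\beta t}$, we have $\Upsilon_K[\Psi f]=\Psi A^2f$ at every point of $X$. The operator $A^2$ is compact and positive, and its range consists of continuous functions. Since $\Psi$ is unitary, the claims follow from Proposition 3. The trace $\sum_j\lambda_j$ is finite because $\alpha_j>(j-1)\pi$.

(ii) By (4) and (10), $\langle a_x,\phi_j\rangle=\varepsilon_j\sqrt{\lambda_j}\,\phi_j(x)$ for every $x\in S$. Parseval's identity turns (6) into

$$W(x,y)=\sum_{j\ge1}\langle a_x,\phi_j\rangle\langle a_y,\phi_j\rangle=\sum_{j\ge1}\lambda_j\phi_j(x)\phi_j(y).$$

The $j$-th term has modulus at most $25\lambda_j$, so the convergence is absolute and uniform on $S\times S$. Now set $x=e^{-\beta s}$ and $y=e^{-\beta t}$.

(iii) Let $m_p$ be the $p$-th absolute moment of a standard normal variable. Since $K(t,t)=e^{-3\beta t}/3$, Tonelli's theorem gives

$$\mathbb E\int_X|g(t)|^p\,dt=m_p\,3^{-p/2}\int_Xe^{-3\beta pt/2}\,dt<\infty.$$

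So, almost surely, $g\in L^n(X)$ for all integers $n\ge1$. The other exponents follow from $|g|^p\le|g|+|g|^n$ for $1\le p\le n$. The case $p=1$ is BIBO stability.

(iv) The map $\Psi A$ is injective. Its range is therefore a Hilbert space $\mathcal H$ of continuous functions on $X$ under the norm $\|\Psi Af\|_{\mathcal H}=\|f\|$. For $t\in X$ and $y=e^{-\beta t}$, formula (6) gives $K(\cdot,t)=\Psi Aa_y\in\mathcal H$, and

$$\langle\Psi Af,K(\cdot,t)\rangle_{\mathcal H}=\langle f,a_y\rangle=(\Psi Af)(t).$$

Hence $\mathcal H=\mathcal H_K$. If $f=\sum_jb_j\phi_j$, then $\Psi Af=\sum_jc_j\rho_j$ with $c_j=\varepsilon_j\sqrt{\lambda_j}\,b_j$. As $(b_j)$ ranges over $\ell^2$, this gives the stated space and norm. The convergence is uniform because $|\rho_j|\le5$ and $\sum_j|c_j|<\infty$ by the Cauchy–Schwarz inequality.

(v) By (5), the range of $A$ contains $x^2P(x)$ for every polynomial $P$. So $\tilde h(t)=e^{-2\beta t}P(e^{-\beta t})$ belongs to $\mathcal H_K$. The set $S_1=\{e^{-\beta t}:t\in X_1\}$ is a compact subset of $(0,1]$, and Weierstrass' theorem provides $P$ with

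$$\sup_{x\in S_1}\big|P(x)-x^{-2}h(-\beta^{-1}\log x)\big|<\eta.$$

Multiplying by $x^2\le1$ proves the claim.

The assertions for $W$ follow by omitting $\Psi$ in (i), (ii) and (iv). In particular, $\mathcal H_W$ is the range of $A$, and $\|Af\|_{\mathcal H_W}=\|f\|=\|\Psi Af\|_{\mathcal H_K}$. ∎

**Remark 5:** Joint measurability in (iii) is the usual convention under which integrals of sample paths are defined. Every zero-mean Gaussian process $g$ with covariance $K$ has such a version, and (iii) extends to $p=\infty$.

Indeed, let $B$ be a standard Brownian motion. The Gaussian process $\int_0^{e^{-\beta t}}B(z)\,dz$ has covariance $K$, and its paths are bounded and Lipschitz. It has the same law as $g$ on the rational points of $X$. Hence the restriction of $g$ to those points extends almost surely to a bounded continuous function $\bar g$. Mean-square continuity gives $\bar g(t)=g(t)$ almost surely for each $t$, so $\bar g$ is a measurable version. If $g$ itself is jointly measurable, Fubini's theorem shows that almost surely $g=\bar g$ a.e., and thus $g\in L^\infty(X)$.

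## V. EXAMPLE

The following values illustrate the formulas and play no role in the proof. Equation (8) gives $\alpha_1\approx1.8751$ and $\alpha_2\approx4.6941$, so that $\lambda_1\approx0.08089$ and $\lambda_2\approx0.00206$. These two eigenvalues carry about $99.5\%$ of the trace, which by (ii) equals $\int_0^1W(x,x)\,dx=1/12$.

For the first eigenfunction, $q_1\approx0.15334$. The coefficients of $\sin\alpha_1x$ and $e^{-\alpha_1x}$ in (9) are then about $0.7341$ and $0.8670$. Up to sign, they match the values computed numerically in [10, Table 1] for the reflected eigenfunction.

## VI. CONCLUSIONS

The spectral theory of the second-order stable spline kernel follows from the single operator (4). Each of the three stages of the usual route has been shortened.

| Stage | Usual route | Present proof |
|---|---|---|
| Eigenfunctions | Fourth-order equation, four boundary conditions, a determinant and its null vector | Two second-order equations and one phase condition |
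| Frequencies | Counting and locating the zeros of an oscillating function | The monotone equation (8) |
| Expansion and RKHS | Mercer's theorem and its RKHS corollary | Parseval's identity, a summable bound and the range of $A$ |

The moment computation for stability and the polynomial argument for density are standard, and are included to make the proof complete. No result of [1]–[5] has been assumed.

## REFERENCES

[1] G. De Nicolao and G. Pillonetto, "A new kernel-based approach for system identification," in *Proc. American Control Conference*, 2008.

[2] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, no. 1, pp. 81–93, 2010.

[3] G. Pillonetto and B. Bell, "Bayes and empirical Bayes semi-blind deconvolution using eigenfunctions of a prior covariance," *Automatica*, vol. 43, pp. 1698–1712, 2007.

[4] H. Sun, "Mercer theorem for RKHS on noncompact sets," *Journal of Complexity*, vol. 21, pp. 337–349, 2005.

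[5] F. Girosi and T. Poggio, "Networks and the best approximation property," *Biological Cybernetics*, vol. 63, pp. 169–176, 1990.

[6] T. Chen, "Continuous-time DC kernel: a stable generalized first-order spline kernel," *IEEE Trans. on Automatic Control*, vol. 63, no. 12, pp. 4442–4447, 2018.

[7] X. Fang, J. Zhang, and T. Chen, "Characterization of stable RKHSs with Sobolev spaces: from change of variables to modulation of amplitude," arXiv:2611.38602, 2026.

[8] M. Khosravi and R. S. Smith, "Diagonally square root integrable kernels in system identification," arXiv:2302.12929, 2023.

[9] D. Freedman, "On the Bernstein–von Mises theorem with infinite-dimensional parameters," *Annals of Statistics*, vol. 27, no. 4, 1999.

[10] R. Ramlau, C. Koutschan, and B. Hofmann, "On the singular value decomposition of n-fold integration operators," arXiv:1811.11642, 2018.

[11] G. Wahba, *Spline Models for Observational Data*. SIAM, Philadelphia, 1990.

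[12] T. Sh. Kal'menov, M. A. Sadybekov, and B. T. Torebek, "A criterion of solvability of the elliptic Cauchy problem in a multi-dimensional cylindrical domain," arXiv:1608.05599, 2016.

[13] Lord Rayleigh, *The Theory of Sound*, vol. I, 2nd ed. Macmillan, London, 1894, ch. VIII.

[14] P. J. P. Gonçalves, A. Peplow, and M. J. Brennan, "Exact expressions for numerical evaluation of high order modes of vibration in uniform Euler–Bernoulli beams," *Applied Acoustics*, vol. 141, pp. 371–373, 2018.

[15] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, pp. 337–404, 1950.
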